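# Weak Regularity of Optimal Impulsive Controls for Analytic Systems under the Frobenius Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider impulsive control systems with real analytic dynamics, commuting impulsive vector fields, and a control measure with values in a closed convex subanalytic cone. We prove that every control process can be replaced by one that has the same endpoints and is analytic on an open dense set of times. Hence, if a global minimizer exists, there is one whose impulses and singular continuous part lie in a closed nowhere dense set. No normality or rank condition is imposed. Commutativity cannot be dropped: one polynomial problem with nilpotent impulsive fields forces, for a suitable initial state, any prescribed finite positive measure as a component of the optimal control. For pointed subanalytic cones, we also characterize the singular parts of unique optimal measures in the analytic commutative case.

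**Key Words.** Optimal impulsive control, regularity, Frobenius condition, subanalytic sets, abnormality.

## 1. Introduction

The subject of this article is the problem

$$\text{(A)}\quad \min\ L_0(x_0,x_1),\tag{1}$$
$$\text{s.t.}\quad dx=f(t,x,u)\,dt+G(t,x)\,dw,\quad t\in[t_0,t_1],\tag{2}$$
$$L_1(x_0,x_1)\le0,\quad L_2(x_0,x_1)=0,\quad dw\in\mathcal K.\tag{3}$$

Here, $x\in R^n$, $u\in L_\infty^m$, $x_0=x(t_0^-)$, $x_1=x(t_1)$, and $w(t)=dw([t_0,t])$. The set $\mathcal K$ consists of the Borel measures with values in a closed convex cone $K\subset R^k$.

Let $E(t,x,c)$ be the value at $\tau=1$ of the solution of $dz/d\tau=G(t,z)c$, $z(0)=x$. A *process* is a triple $(x,u,w)$ such that $dw\in\mathcal K$, $x$ has bounded variation, and

$$x(t)=x_0+\int_{t_0}^tf(s,x,u)\,ds+\int_{t_0}^tG(s,x)\,dw_c+\sum_{s\le t}\big[E(s,x(s^-),dw(\{s\}))-x(s^-)\big].\tag{4}$$

The subscript $c$ denotes the continuous part of a measure. The functions $L_i$ are arbitrary. Our hypotheses are as follows:

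(H1) The maps $f$ and $G$ are real analytic.

(H2) The columns of $G$ satisfy the Frobenius condition $G^i_xG^j-G^j_xG^i\equiv0$.

(H3) The cone $K$ is subanalytic.

Subspaces, polyhedral cones, Lorentz cones, and cones of semidefinite matrices all satisfy (H3).

Arutyunov, Dykhta, and Lobo Pereira (Ref. 1) obtained second-order conditions for problem (A) under (H2), allowing abnormal minimizers. Their hypothesis (H5) requires the optimal measure to have the form

$$dw=\dot w(t)\,dt+\sum_{s\in S^*}c^s\delta_s,\qquad S^*\text{ finite}.\tag{5}$$

We ask how much of (5) follows from optimality.

For $C^\infty$ data, nothing follows. Any given $W$ with $dW\in\mathcal K$ is the only minimizer of $\int\varphi(t,w)\,dt+|w(t_1)-W(t_1)|^2$, if $\varphi\ge0$ is smooth and vanishes exactly on the closure of the graph of $W$. For analytic data, the answer depends on the Frobenius condition, which is ordinarily imposed only to make (4) robust.

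**Definition 1.1.** A process is *weakly regular* if $x$, $w$, and a representative of $u$ are analytic on an open dense subset of $[t_0,t_1]$. Problem (A) has a *unique optimal measure* if its global minimum is attained and all minimizers have the same $dw$.

We prove that, under (H1)–(H3), weakly regular processes realize every attainable pair of endpoints. Thus, such a problem can never force impulses at a dense set of times. We also show that the conclusion can fail if either (H2) or (H3) is omitted.

The closest earlier work concerns bounded controls. Sussmann (Ref. 2) proved the corresponding theorem for analytic systems that are affine in a scalar input, and he showed that it fails for smooth systems. He later treated analytic sub-Riemannian minimizers (Ref. 3); another proof is given in Ref. 4. For generic smooth single-input systems, time-optimal controls are smooth outside a countable set (Ref. 5). The impulsive results known to us use special structure. Examples are linear minimum-fuel problems (Ref. 6) and orbital transfers with the singular case excluded (Ref. 7).

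Neither of the usual reductions to ordinary controls yields our theorem. The transformation in Ref. 1 makes $w$ enter the dynamics without being differentiated, but $dw\in\mathcal K$ is not a pointwise constraint on $w$. Graph completion (Ref. 8) does produce a system with bounded controls. However, an open dense set of its parameter values may lie entirely inside the impulses, and then it says nothing about any interval of real time. Our noncommutative example shows that this obstacle is real.

From Sussmann we take the plan of lifting an extremal to the cotangent bundle and simplifying the system by subanalytic geometry. The new point is to carry infinitely many jumps through this reduction as discrete maps, keeping their sizes summable. In the examples, we use two ideas from the theory of universal differential equations: joining solutions at degenerate points (Ref. 10) and reading the digits of a real parameter with trigonometric functions (Ref. 11).

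Section 2 collects the tools and states the results. Section 3 proves the regularity theorem. Section 4 constructs the examples that establish its sharpness.

## 2. Regularity of Optimal Measures

**2.1. Subanalytic Sets.** We use the following facts from Refs. 12 and 13. Submanifolds are embedded, hence locally closed.

(S1) Subanalytic sets are preserved by analytic preimages and by proper analytic images. A subanalytic set of dimension $d$ is a locally finite union of analytic submanifolds of dimension at most $d$. In an open subset of $R^r$, the boundary of a subanalytic set is subanalytic of dimension less than $r$. A subanalytic set of measure zero also has dimension less than $r$.

(S2) A closed subanalytic set is the image of an analytic manifold of the same dimension under a proper analytic map.

(S3) Let an analytic function $g$ vanish identically on no component of a manifold $Y$. Then, there is a proper analytic surjection onto $Y$, from a manifold of the same dimension, under which $g$ becomes locally a monomial times a nonvanishing analytic function.

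(S4) A compact subanalytic subset of $[0,1]\times R^m$ that projects onto $[0,1]$ contains the graph of a function that is analytic outside a finite set.

**2.2. Space-Time Processes.** Without (H2), the effect of an impulse depends on the path followed by $w$ during the jump. One then uses the following notion (Ref. 8). A *space-time process* is a Lipschitz curve $\tau\mapsto(t,x,w)$ on $[0,1]$, together with a bounded measurable $u$, such that

$$t'\ge0,\quad w'\in K,\quad x'=f\,t'+G\,w'\quad\text{a.e.},$$

and $t(0)=t_0$, $t(1)=t_1$, $w(0)=0$. Its measure $dw$ is the image of $w'(\tau)\,d\tau$ under $t(\cdot)$. For complete commuting fields, this notion leads back to (4); see Ref. 9.

**2.3. Main Results.** The first theorem also allows control and state constraints.

**Theorem 2.1.** Assume (H1)–(H3). Let $U\subset R^m$ and $\Omega\subset R^{1+n}$ be closed subanalytic sets, and let $(x,u,w)$ be a process with

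$$u(t)\in U\ \text{ a.e.},\qquad (t,x(t))\in\Omega\ \text{ for all }t.\tag{6}$$

Then, for every $\delta>0$, there is a weakly regular process $(\tilde x,\tilde u,\tilde w)$ that satisfies (6) and has the following properties:

(a) $\tilde x_0=x_0$, $\tilde x_1=x_1$, and $\tilde w(t_1)=w(t_1)$;

(b) $\|\tilde u\|_\infty\le\|u\|_\infty$ and $\|d\tilde w\|\le\|dw\|$, the latter in total variation;

(c) $|\tilde x(t)-x(t)|\le\delta$ and $|\tilde w(t)-w(t)|\le\delta$ for all $t$.

The cost and the endpoint constraints depend only on $(x_0,x_1)$. This gives the following consequence.

**Corollary 2.1.** Under (H1)–(H3), if problem (A) has a global minimizer, then it has a weakly regular one.

**Theorem 2.2.** There are integers $n,k$, a polynomial $L$, and a polynomial matrix $G(t,x)$, whose columns generate a nilpotent Lie algebra for each $t$, with the following property. For every finite positive Borel measure $\mu$ on $[0,1]$, there is $x_0$ such that the problem

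$$\min L(x_1),\qquad dx=G(t,x)\,dw,\quad x(0^-)=x_0,\quad K=R^k_+,\quad t\in[0,1],$$

attains its minimum over space-time processes, and every minimizer has $dw_1=\mu$.

**Theorem 2.3.** Let $K$ be pointed and satisfy (H3). Let $\mu$ be a $K$-valued measure on $[0,1]$ that is singular with respect to Lebesgue measure. The following statements are equivalent:

(i) $\mu$ is the singular part of the unique optimal measure of some problem (A) on $[0,1]$, with cone $K$, that satisfies (H1) and (H2);

(ii) the support of $\mu$ is nowhere dense.

**Remark 2.1.** The minimizer of Corollary 2.1 satisfies (5) near every point of an open dense set. By Theorem 2.3, it need not satisfy (5) on the whole interval.

**Remark 2.2.** The replacement in Theorem 2.1 need not be close in total variation. Therefore, we make no claim about minima that are only local in that norm. Theorem 2.2 shows that (H2) cannot be weakened to nilpotency; it does not say that every noncommutative system is irregular. We have not tried to minimize $k$.

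## 3. Proof of Theorem 2.1

The proof has five steps. Its main point is that every process, however abnormal, becomes normal on some subinterval when it is viewed in a suitable auxiliary system. A subinterval is nonempty and open unless its endpoints are displayed.

**Step 1. Reduction to a Local Statement.** Intersect $U$ with the closed ball of radius $\|u\|_\infty$. Add to $w$ the component $\sigma(t)=|dw|([t_0,t])$, add a zero column to $G$, and replace $K$ by

$$\{(\sigma,\nu):\nu\in K,\ |\nu|\le\sigma\}.$$

Hypotheses (H1)–(H3) persist and the new cone is pointed. Moreover, (b) now follows from (a) and (6). Thus, we assume that $U$ is compact, $K$ is pointed, and $\delta\le1$. Put $\zeta(t)=(t,x(t),w(t))$.

**Proposition 3.1.** Every subinterval $I_0\subset(t_0,t_1)$ contains continuity points $a<b$ of $\zeta$ with the following property. Some process on $[a,b]$ leads from $\zeta(a)$ to $\zeta(b)$, satisfies (6), and is analytic outside a finite set. Its curve $\tilde\zeta$, the arcs defining its jumps, and $\zeta([a,b])$ lie in one ball of diameter $\delta$.

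Let us deduce the theorem. Take a maximal disjoint family of such intervals $[a_i,b_i]$. The family is countable. By Proposition 3.1, the union of the interiors is dense. Make all the replacements simultaneously.

Since $K$ is pointed, there is a vector $e$ with $|\nu|\le\langle e,\nu\rangle$ on $K$. Hence, the variation of the $i$th new measure is at most $\langle e,w(b_i)-w(a_i)\rangle$. All the new trajectories and jump arcs lie in one bounded set, so the variations of the new trajectories are summable as well.

Consequently, $\tilde\zeta-\zeta$ is the sum of a series that converges in variation and whose $i$th term vanishes outside $[a_i,b_i)$. Outside $\bigcup[a_i,b_i]$, the functions $\tilde\zeta$ and $\zeta$ therefore have the same values, left limits, and differential measures. On $[a_i,b_i]$, these objects are those of the $i$th replacement. Thus, (4) holds, and the new process has all the required properties.

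It remains to prove Proposition 3.1. Fix $I_0$.

**Step 2. Analytic Models of the Process.** For $\zeta=(t,x,w)$, put

$$C(\zeta)=\{(\alpha,\ \alpha f(t,x,u)+G(t,x)\nu,\ \nu):\alpha\ge0,\ u\in U,\ \nu\in K\},$$
$$J(\zeta,c)=(t,E(t,x,c),w+c).$$

A *block* of dimension $d$ on an open set $M\subset R^r$ is a triple $(V,\ell,X)$ of one of two kinds:

- In a *flow block*, $V=(-1,1)^d$ and $\ell\equiv0$.
- In a *jump block*, $\ell(v)=v^\beta$ is a nonconstant monomial and $V=\{v\in(-1,1)^d:|\ell(v)|<\gamma\}$ for some $\gamma>0$.

In both cases, $X(z,v)\in R^r$ is analytic near $M\times\bar V$. The set $V$ is star-shaped about $0$. For a jump block, we write

$$\Phi_v(z)=z+\ell(v)X(z,v).$$

**Definition 3.1.** A *model* over a subinterval $I\subset I_0$ consists of:

- an open set $M\subset R^r$ and an analytic map $\pi:M\to R^{1+n+k}$;
- finitely many blocks $(V_j,\ell_j,X_j)$ on $M$;
- a right-continuous curve $z:I\to M$ of bounded variation, with range relatively compact in $M$;
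- a finite signed measure $\mathfrak m$ on $I$ with $\mathfrak m_c\ge0$;
- Borel functions $j(t)$ and $v(t)\in V_{j(t)}$, defined $|\mathfrak m|$-a.e.

These objects must satisfy the following conditions.

(M1) We have $\pi(z(t))=\zeta(t)$ and

$$dz=X_{j(t)}(z(t^-),v(t))\,d\mathfrak m.\tag{7}$$

(M2) The block $j(t)$ is a flow block for $\mathfrak m_c$-a.e. $t$. At each atom of $\mathfrak m$, it is a jump block and $\mathfrak m(\{t\})=\ell_{j(t)}(v(t))$.

(M3) Let $z\in M$ and $v\in\bar V_j$. For a flow block, $\pi_z(z)X_j(z,v)\in C(\pi(z))$. For a jump block with $\Phi_v(z)\in M$, we have $\pi(\Phi_v(z))=J(\pi(z),c)$ for some $c\in K$.

Models exist. Let $M$ be a small ball about the value of $\zeta$ at a continuity point, and let $I$ be a short interval about that point. Take $\pi=\mathrm{id}$, $z=\zeta$, and $\mathfrak m_c=dt+|dw_c|$. By (S2), the compact set

$$\{(\alpha,u,\nu):\alpha\ge0,\ u\in U,\ \nu\in K,\ \alpha+|\nu|=1\}$$

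is the union of the images of finitely many open cubes under maps that are analytic near the closed cubes. Composing these maps with $(\alpha,\alpha f+G\nu,\nu)$ gives the flow blocks.

Parametrize the unit vectors of $K$ in the same way, by maps $c(v')$. Define the jump blocks by

$$\ell=v_1^2,\qquad \Phi_v(\zeta)=J(\zeta,v_1^2c(v')),\qquad v=(v_1,v').$$

For small $\gamma$, the quotient $X=(\Phi_v(\zeta)-\zeta)/v_1^2$ is analytic. Borel selections of the parameters complete the model.

We use two operations on models.

*Shrinking.* Let $\tau\in I$ not be an atom of $\mathfrak m$. We may replace $M$ by a smaller neighborhood of $z(\tau)$ and decrease the numbers $\gamma$, provided that we replace $I$ by a short interval about $\tau$. Indeed, $z$ is continuous at $\tau$, and only finitely many atoms exceed a given size. In this way, all $\Phi_v$ can be made uniformly $C^1$-close to the identity.

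*Change of coordinates.* Let $\chi$ be an analytic chart at $z(\tau)$. After shrinking, put

$$X^\chi(\chi(z),v)=\int_0^1\chi_z\big(z+s\ell(v)X(z,v)\big)X(z,v)\,ds.$$

Then $\chi(\Phi_v(z))=\chi(z)+\ell X^\chi$. By the chain rule for functions of bounded variation, we obtain a model with curve $\chi(z(t))$.

The *type* of a model is the sequence $(n_0,n_1,\dots)$, where $n_d$ is the number of blocks of dimension $d$. Compare two types at the largest $d$ at which they differ. This is a well-ordering. Replacing a block by finitely many blocks of smaller dimension lowers the type.

Call a model *reduced* if its type is least among all models over subintervals of $I_0$, with $r$ arbitrary. Both operations above preserve the type.

**Step 3. An Identity Principle for Reduced Models.**

**Proposition 3.2.** If a right-continuous curve $z$ maps an interval into a subanalytic set of dimension $d$, then it maps some subinterval into an analytic submanifold of dimension at most $d$.

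**Proof.** By (S1) and right continuity, $z$ maps a subinterval into a finite union of such submanifolds $S_i$. One of the sets $z^{-1}(S_i)$ is dense in a smaller subinterval, which $z$ then maps into $\bar S_i$. Since $S_i$ is open in $\bar S_i$, right continuity at a point of $z^{-1}(S_i)$ gives the assertion. □

The next proposition is what keeps the jumps summable.

**Proposition 3.3.** Let $S\subset R^s$ be an open ball, and let $V,\ell$ belong to a block of dimension $d$. Let the vector function $h$ be analytic near $S\times\bar V$ and not identically zero on $S\times V$. Put

$$Z=\{(z,v)\in S\times\bar V:h(z,v)=0\}.$$

Then, there is a closed subanalytic set $B\subset S$, with $\dim B<s$, such that each point of $S\setminus B$ has a neighborhood $S'$ and finitely many analytic maps

$$\varphi_i:S'\times[-1,1]^{d_i}\to\bar V,\qquad d_i<d,$$

with the following properties:

(i) All the points $(z,\varphi_i(z,v'))$ lie in $Z$. Every point of $Z$ over $S'$ has this form with $v'\in(-1,1)^{d_i}$.

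(ii) Either $\ell\circ\varphi_i\equiv0$, or $\ell(\varphi_i(z,v'))=e_i(z,v')(v')^{\beta_i}$, where $e_i$ is analytic and bounded away from zero.

**Proof.** The set $Z$ is closed and subanalytic in $S\times R^d$, and $\dim Z<s+d$. By (S2), it is the image of a proper analytic map $(q,\varphi):Y\to S\times R^d$, with $\dim Y<s+d$. By (S3), we may assume that $\ell\circ\varphi$ is locally a monomial times a nonvanishing function on each component where it is not identically zero. The map $q$ is proper because $\bar V$ is compact.

Stratify these components by the number of branches of $\{\ell\circ\varphi=0\}$ through a point. Regard each remaining component as one stratum. Let $Y_0$ be the set of points at which the restriction of $q$ to the stratum is not a submersion. In the local coordinates, the strata are open parts of coordinate subspaces, so $Y_0$ is closed and semianalytic. Hence, $B=q(Y_0)$ is closed and subanalytic. By the Sard theorem, $\dim B<s$.

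Let $z_0\notin B$. At a point of $q^{-1}(z_0)$, the components of $q$ and the equations of the branches have independent differentials. Complete them to a chart $(z,v')$ with $z=q$. Rescale $v'$ so that the chart contains the product of a neighborhood of $z_0$ and the closed unit cube. In this chart, $\varphi$ satisfies (ii), and $\dim v'<d$.

Finitely many of the corresponding open products cover the compact set $q^{-1}(z_0)$. By properness, they cover $q^{-1}(S')$ for a small neighborhood $S'$ of $z_0$. □

**Proposition 3.4.** Consider a reduced model and vector functions $h_j$, analytic near $M\times\bar V_j$, such that

$$h_{j(t)}(z(t^-),v(t))=0,\qquad|\mathfrak m|\text{-a.e.}$$

Let $S$ have least dimension among the analytic submanifolds of $M$ that contain the image under $z$ of some subinterval. After shrinking about a point of that subinterval, the following holds for all $z\in S\cap M$, all $j$, and all $v\in V_j$:

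(i) $h_j(z,v)=0$;

(ii) $X_j(z,v)\in T_zS$ for flow blocks, and $\Phi_v(z)\in S$ for jump blocks.

In particular, restriction to $S$ gives a reduced model.

**Proof.** Shrink and change coordinates so that $z=(z',z'')$, $M$ is a product of balls, and $S\cap M=\{z''=0\}$. Split $X_j=(X_j',X_j'')$ accordingly. Since $dz''=0$, the restriction $\hat h_j$ of $(h_j,X_j'')$ to $\{z''=0\}$ vanishes along the model, $|\mathfrak m|$-a.e. We must show that every $\hat h_j$ is identically zero.

Suppose that some are not, and apply Proposition 3.3 to each of these. By Proposition 3.2 and the choice of $S$, the curve is not confined to the union of the exceptional sets $B$. This union is closed, so it omits $z(\tau)$ for some $\tau$ that is not an atom.

We construct a model in $S$ near $z(\tau)$. Keep each block with $\hat h_j\equiv0$, using $X_j'$. Replace each of the other flow blocks by the flow blocks

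$$X_j'(z,\varphi_i(z,v')).$$

Replace each of the other jump blocks by the jump blocks

$$\ell(v')=(v')^{\beta_i},\qquad X(z,v')=e_i(z,v')\,X_j'(z,\varphi_i(z,v')),\qquad\gamma=1.\tag{8}$$

In (8), we omit two kinds of charts. Those with $\ell_j\circ\varphi_i\equiv0$ represent no atom. Those with $\beta_i=0$ represent only finitely many atoms, which we exclude by shortening the interval about $\tau$.

By Proposition 3.3(i), we can select Borel functions $i(t),v'(t)$ such that

$$v(t)=\varphi_{i(t)}(z(t^-),v'(t))$$

whenever a replaced block is used. At the atoms concerned, divide the mass of $\mathfrak m$ by $e_i(z(t^-),v'(t))$. The new measure is finite by Proposition 3.3(ii), and (M1), (M2) hold. Every new velocity or jump is an old one, so (M3) holds too.

We have obtained a model of lower type, which is a contradiction. □

**Step 4. Removal of Abnormality.** Among the reduced models, fix one with the least $r$. By Proposition 3.4 with $h_j=0$, its curve maps no subinterval into a submanifold of dimension less than $r$. By Proposition 3.2, we can therefore shrink the model so as to avoid any given closed subanalytic set of dimension less than $r$.

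Apply this to the boundary of $\pi^{-1}(\Omega\times R^k)$. Since this preimage contains the curve, we may assume that

$$\pi(M)\subset\Omega\times R^k.\tag{9}$$

We also assume that $M$ is a ball and that $\|\ell_j\,\partial_zX_j\|\le1/2$ on $M\times\bar V_j$.

Let $\mathcal F$ consist of the fields $X_j(\cdot,v)$ of the flow blocks and the fields

$$Y_{v,i}=(\partial_z\Phi_v)^{-1}\partial_{v_i}\Phi_v$$

of the jump blocks, with $v\in V_j$. Let $\mathcal L(z)$ be the value at $z$ of the Lie algebra generated by $\mathcal F$.

Decreasing the numbers $\gamma$ does not change $\mathcal L(z)$. Indeed, an iterated bracket at $z$ is analytic in its parameters, which range over a connected set. A covector that annihilates it on an open set of parameters annihilates it for all parameters.

**Proposition 3.5.** After shrinking, $\mathcal L(z)=R^r$ for all $z\in M$.

**Proof.** The dimension of $\mathcal L(z)$ is maximal outside the zero set of a nonzero analytic function. Shrink so as to avoid this set. If the dimension is less than $r$, the Frobenius theorem gives locally an analytic function $g$, with $dg\ne0$, that is a first integral of all fields in $\mathcal F$.

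Shrink once more. For an atom $t$, put $v=v(t)$. The curve

$$s\mapsto\Phi_{sv}^{-1}(z(t)),\qquad0\le s\le1,$$

is defined and stays in the domain of $g$. It joins $z(t)$ to $z(t^-)$, because $\Phi_0=\mathrm{id}$. Its velocity is $-\sum_iv_iY_{sv,i}$. Hence, $g(z(t))$ has no jumps.

By (7), the continuous part of its differential also vanishes. Thus, the curve $z$ lies in a level hypersurface of $g$, contrary to the choice of $r$. □

Let $[a,b]\subset I$, where $a<b$ are not atoms. Define the matrix function $\Psi$ by

$$d\Psi=\partial_zX_{j(t)}(z(t^-),v(t))\,\Psi(t^-)\,d\mathfrak m,\qquad\Psi(a)=\mathrm{Id}.$$

Since $\|\ell_j\,\partial_zX_j\|\le1/2$ and $\mathfrak m$ is finite, $\Psi$ has an inverse of bounded variation.

**Proposition 3.6.** The vectors

$$\int_T\Psi(t)^{-1}X_{j(t)}(z(t),v(t))\,d\mathfrak m_c,\qquad\Psi(s)^{-1}\partial_{v_i}\Phi_{v(s)}(z(s^-))\tag{10}$$

span $R^r$. Here, $T$ ranges over the subintervals of $(a,b)$, $s$ over the atoms in $(a,b)$, and $i$ over the components of $v(s)$.

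**Proof.** Suppose that a row vector $p_0\ne0$ annihilates them all. Put $p(t)=p_0\Psi(t)^{-1}$. On $M\times(R^r\setminus\{0\})$, define blocks with the same $V_j,\ell_j$ and with

$$\hat X_j(z,p,v)=\big(X_j,\ -p\,\partial_zX_j\,(\mathrm{Id}+\ell_j\partial_zX_j)^{-1}\big).$$

Their flow fields are the Hamiltonian lifts of the old ones. Their jump maps are the cotangent lifts

$$\hat\Phi_v(z,p)=\big(\Phi_v(z),\ p\,(\partial_z\Phi_v(z))^{-1}\big).$$

With the curve $(z(t),p(t))$ and the map $(z,p)\mapsto\pi(z)$, they form a model over $(a,b)$. Its type is unchanged, so it is reduced.

Take $h_j=pX_j$ for flow blocks and $h_j=(pY_{v,i})_i$ for jump blocks. By the choice of $p_0$, these functions vanish along the lifted model. Proposition 3.4 gives a submanifold $S$ through a point $(z(\tau),p(\tau))$. Near that point, and for smaller $\gamma$, the function $pY(z)$ vanishes on $S$ for every $Y\in\mathcal F$.

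Moreover, each Hamiltonian lift $\hat Y=(Y,-p\,\partial_zY)$, $Y\in\mathcal F$, is tangent to $S$. For flow fields, this is Proposition 3.4(ii). The lift of $Y_{v,i}$ is

$$\frac d{ds}\Big|_{s=0}\hat\Phi_v^{-1}\circ\hat\Phi_{v+s\mathbf e_i},$$

where $\mathbf e_i$ is the $i$th coordinate vector. It is tangent to $S$ because the local diffeomorphisms $\hat\Phi_v$ map $S$ locally onto itself.

The derivative of $pY'$ along $\hat Y$ is $p[Y,Y']$. By induction on the length of brackets, $p(\tau)$ annihilates $\mathcal L(z(\tau))$. This contradicts Proposition 3.5. □

**Step 5. Replacement by Finitely Many Arcs and Impulses.** Choose $[a,b]$ short, about a fixed point that is not an atom, so that $|\mathfrak m|([a,b])$ is small. Select a basis from the vectors (10).

Associate a parameter $\lambda_l$ with the $l$th basis vector. For a vector of the first kind, add $\lambda_l1_T\,\mathfrak m_c$ to the measure. For a vector of the second kind, add $\lambda_l$ to $v_i(s)$ and adjust the mass at $s$ according to (M2). For small $\lambda\in R^r$, the continuous part of the measure stays nonnegative, and the parameters stay in the open sets $V_j$.

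Let $F(\lambda)$ be the value at $b$ of the resulting solution of (7) issuing from $z(a)$. By variation of constants, the columns of $F'(0)$ are the selected vectors multiplied by $\Psi(b)$. Thus, $F'(0)$ is invertible.

Enumerate the atoms in $(a,b)$, starting with the selected ones, and retain only the first $N$. On the continuous part, replace $(j(t),v(t))$ by step functions, with values in the flow blocks, that converge $\mathfrak m_c$-a.e. as $N\to\infty$. Let $F_N(\lambda)$ be the corresponding endpoint. The maps $F_N$ are continuous. By the Gronwall inequality for measures, $F_N\to F$ uniformly near $\lambda=0$.

For a sufficiently small closed ball about $0$ and all large $N$, the map

$$\lambda\mapsto\lambda-F'(0)^{-1}\big(F_N(\lambda)-z(b)\big)$$

sends the ball into itself. The Brouwer theorem gives $F_N(\lambda)=z(b)$ for some $\lambda$ in the ball.

Hence, $z(a)$ is joined to $z(b)$ by finitely many jumps and forward integral arcs of flow fields. This chain stays within $O(|\mathfrak m|([a,b])+|\lambda|)$ of $z(a)$. By (M3), its image under $\pi$ consists of jumps $J(\cdot,c)$ with $c\in K$, and of compact analytic arcs $s\mapsto(t,x,w)$ with velocity in $C$.

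On each arc, $t(s)$ is analytic and nondecreasing. If it is not constant, then $t'>0$ outside a finite set. As functions of $t$, the components $x,w$ are then absolutely continuous and analytic outside a finite set. Apply (S4) to

$$\{(s,u):u\in U,\ x'(s)=t'(s)f(t(s),x(s),u)+G(t(s),x(s))w'(s)\}.$$

This gives a corresponding control $u$ that is analytic outside a finite set.

If $t(s)$ is constant, then $x'=Gw'$ and $w'\in K$. By (H2), for small $c,c'$,

$$E_c(t,x,c)=G(t,E(t,x,c)),\qquad E(t,E(t,x,c),c')=E(t,x,c+c').$$

The first identity shows that such an arc has the effect of a jump $J(\cdot,c)$ with $c\in K$. The second merges consecutive jumps at the same time into one.

We have obtained a process on $[a,b]$ that is analytic outside a finite set. It satisfies (6) by construction and by (9). Taking $[a,b]$ and the ball of parameters small enough gives the bound $\delta$. This proves Proposition 3.1 and Theorem 2.1. □

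## 4. Examples

The first two examples rest on one construction. It uses polynomial inequalities to check the values of a function on countably many short intervals. Vector inequalities are understood componentwise.

**Proposition 4.1.** For each $\kappa\ge1$, there is a polynomial map $P(s,\theta,W,y,u)$, where $W\in R^\kappa$, with the following property. Let $K_0\subset R^\kappa$ be a pointed closed convex cone. Let $dW^*$ be a $K_0$-valued measure on $[0,1]$ with nowhere dense support. Then, there are a vector $\theta$ and a number $\varrho$ such that the system

$$\dot y=u,\qquad P(s,\theta,W(s),y(s),u(s))\ge0\quad\text{a.e.},\tag{11}$$
$$y(0)=y(1)=0,\qquad\int_0^1y_1\,ds=\varrho,\qquad W(1)=W^*(1)\tag{12}$$

has a solution with $W=W^*$ and $u$ of bounded variation. Moreover, every solution with $u\in L_\infty$ and $K_0$-valued $dW$ has $W=W^*$. Here, $W(s)=dW([0,s])$.

**Proof.** *Definition of $P$.* Let $\theta=(\theta_0,\dots,\theta_{\kappa+2})$. On the open set $O=\{s:y_1(s)\ne0\}$, write

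$$y=(\rho,\rho^2q),\qquad q=(a,\varepsilon,Z_0,\dots,Z_{\kappa+2}),$$

where $a,\varepsilon$ are real and the $Z_j$ are complex. Put

$$r=(s-a)/\varepsilon^2,\qquad\bar r=(a+\varepsilon-s)/\varepsilon^2.$$

Impose on $O$ the conditions

$$\dot a=\dot\varepsilon=0,\qquad\varepsilon\ge0,\qquad\rho=(s-a)(a+\varepsilon-s),\tag{13}$$
$$\varepsilon^2(1+r)\dot Z_0=\mathrm iZ_0,\qquad\varepsilon^2\dot Z_j=\mathrm i\theta_jZ_j\ \ (j\ge1),\qquad|Z_j-1|^2\le r^2\ \ (j\ge0),\tag{14}$$
$$|Z_0-1|^2\le\bar r^2,\qquad\operatorname{Re}Z_1\ge-\bar r,\qquad(\operatorname{Re}Z_2-a)^2\le\bar r^2,\tag{15}$$
$$(\operatorname{Re}Z_{j+2}-\theta_0W_j)^2\le(\varepsilon+\bar r)^2,\qquad1\le j\le\kappa.\tag{16}$$

Write each equation as two inequalities and clear the denominators by even powers of $\varepsilon$. Then express $q,\dot q$ through $y,u$. Finally, multiply by an even power of $\rho$, so large that every expression becomes a polynomial divisible by $\rho$. These polynomials are the components of $P$. They vanish outside $O$.

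*The components of $O$.* On a component, $q$ is locally Lipschitz, and $\rho$ vanishes at both ends. By (13), the component is $(a,a+\varepsilon)$ with $\varepsilon>0$. By (14),

$$Z_0=e^{\mathrm i\log(1+r)},\qquad Z_j=e^{\mathrm i\theta_jr}\quad(j\ge1).\tag{17}$$

At the right end, $r\to1/\varepsilon$ and $\bar r\to0$. Put $M_N=e^{2\pi N}-1$. Conditions (15), (16) imply that, for some integer $N\ge1$,

$$\varepsilon=1/M_N,\qquad\cos(\theta_1M_N)\ge0,\qquad a=\cos(\theta_2M_N),\tag{18}$$
$$|\theta_0W_j((a+\varepsilon)^-)-\cos(\theta_{j+2}M_N)|\le1/M_N.\tag{19}$$

Conversely, suppose that $|\theta_j|\le1$ for $j\ge1$, that (18), (19) hold, and that $W$ is constant on $(a,a+\varepsilon)$. Then the functions (17) satisfy (14)–(16), because $|dZ_j/dr|\le1$.

*Choice of the parameters.* Choose $\theta_0>0$ with $|\theta_0W^*|\le1$. Call a component of $(0,1)\setminus\operatorname{supp}dW^*$ a *gap*. Choose disjoint open intervals $T_1,T_2,\dots$, each inside a gap, so that each end of each gap is the limit of a sequence of these intervals lying in that gap.

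We choose $N_1<N_2<\cdots$ and, for each of $\theta_2,\dots,\theta_{\kappa+2}$, nested closed intervals in $[0,1]$. At stage $i$, take $N_i$ so large that $1/M_{N_i}<|T_i|/2$ and that $\vartheta\mapsto\cos(\vartheta M_{N_i})$ maps each current interval onto $[-1,1]$. Then pass to nondegenerate closed subintervals on which

$$\Delta_i:=\cos(\theta_2M_{N_i})+(0,1/M_{N_i})\subset T_i$$

and on which (19) holds with $N=N_i$ and $W=W^*$. Take $\theta_2,\dots,\theta_{\kappa+2}$ in the intersections.

Next, choose $\theta_1\in[0,1]$ such that $\cos(\theta_1M_N)$ is positive for $N\in\{N_1,N_2,\dots\}$ and negative for all other $N$. Nested intervals again provide such a number. Indeed, $M_1>4\pi$ and $M_{N+1}>4\pi M_N$, and an interval of length $4\pi/M_N$ contains a closed interval of length $1/M_N$ on which the cosine has the prescribed sign. Finally, put

$$\varrho=\sum_i|\Delta_i|^3/6.$$

*Existence.* Define $y$ by (13), (17) on each $\Delta_i$, and put $y=0$ elsewhere. On $\Delta_i$, we have $\dot y=O(|\Delta_i|)$ and $\ddot y=O(1)$, uniformly in $i$. Hence, $y$ is Lipschitz and $u=\dot y$ has a representative of bounded variation. With $W=W^*$, this solves (11), (12).

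*Uniqueness of $W$.* For any solution, (18) shows that each component of $O$ is one of the $\Delta_i$. That component contributes $|\Delta_i|^3/6$ to the integral in (12). Therefore, all the $\Delta_i$ occur.

By (19), both inner one-sided limits of $W$ at the ends of a gap equal the value of $W^*$ on that gap. Thus, $dW$ gives the gap zero mass. Since $K_0$ is pointed, $W=W^*$ on the gap. The gaps are dense, so right continuity and the last condition in (12) give $W=W^*$ on $[0,1]$. □

**Example 4.1. Proof of Theorem 2.2.** Take $P$ from Proposition 4.1 with $\kappa=2$. We let an impulsive control drive the variable $s$, so that the checks take place inside the impulses. Let $w=(w_1,w_2,w^+,w^-,w^0)$, let $K$ be the nonnegative orthant, and consider

$$d\theta=0,\qquad d\bar\omega=0,\qquad d\omega=dw_1,\qquad ds=dw_2,\qquad d\xi=dw^+-dw^-,$$
$$dy=\xi\,dw_2,\qquad d\eta=P(s,\theta,(t,\omega),y,\xi)\,dw_2-dw^0,$$
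$$de_1=-y_1\,dw_2,\qquad de_2=|\eta|^2\,dw_2.$$

The terminal cost is

$$L=e_2+e_1^2+|y|^2+(s-1)^2+(\omega-\bar\omega)^2.$$

The system is polynomial and strictly triangular. For fixed $t$, one can therefore assign positive integer weights to the state variables so that every column of $G$ lowers weighted degree. Hence, the Lie algebra is nilpotent.

Given $\mu$, let $\Gamma$ be the graph of $t\mapsto\mu([0,t])$, completed by vertical segments. It is a monotone curve from $(0,0)$ to $(1,\mu([0,1]))$. Parametrize it on $[0,1]$ proportionally to arc length, and let $W^*$ be the composition of this parametrization with the Cantor function. Then $dW^*$ is $R^2_+$-valued, its support is nowhere dense, and the range of $W^*$ is $\Gamma$.

Take $\theta,\varrho$ from Proposition 4.1. Use the initial values $\theta$, $\bar\omega=\mu([0,1])$, and $e_1=\varrho$, with all other variables zero. Clearly, $L\ge0$ along every space-time process.

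The value $0$ is attained. Take the solution of (11), (12) with $u$ of bounded variation. As functions of $s$, put $(t,w_1)=W^*$, $w_2=s$, and $w^0=\int_0^sP$. Write $u=w^+-w^-$ with $w^\pm$ nondecreasing and initially zero. Fill the jumps of $w^\pm$ by segments and parametrize the resulting curve proportionally to arc length. This gives a space-time process with $L=0$.

Now consider any space-time process with $L=0$. The variable $s$ increases from $0$ to $1$. Let $\tau(s)$ be the last parameter value at which it equals $s$. Evaluate all variables at $\tau(s)$, and put $W=(t,\omega)$ and $u=\xi$. Then $W$ is nondecreasing and right continuous, $u$ is bounded, and $dy/ds=u$.

Since $e_2$ vanishes at the end, we have $\int_0^sP=w^0(\tau(s))$ for a.e. $s$. The right-hand side is nondecreasing, so $P\ge0$ a.e. The remaining terms of $L$ give (12). By Proposition 4.1, $W=W^*$.

Thus, the monotone curve $\tau\mapsto(t,\omega)$ contains $\Gamma$ and has the same ends. Each of the two curves meets every line $t+\omega=\text{const}$ between these ends in exactly one point. Therefore, the curves coincide, and $dw_1=\mu$. □

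**Example 4.2. Proof of Theorem 2.3.** If (i) holds, Corollary 2.1 shows that the unique optimal $w$ is analytic on an open dense set. The singular part of $dw$ vanishes there, which gives (ii).

Conversely, assume (ii). Apply Proposition 4.1 with $\kappa=k$, $K_0=K$, and $dW^*=\mu$. With ordinary controls $(u,\sigma)$, consider

$$d\theta=0,\qquad d\bar W=0,\qquad dW=dw,\qquad dy=u\,dt,\qquad de_1=-y_1\,dt,$$
$$de_2=\sum_l\big(P_l(t,\theta,W,y,u)-\sigma_l^2\big)^2\,dt.$$

The initial values are $\theta$, $\bar W=\mu([0,1])$, and $e_1=\varrho$, with all other variables zero. Minimize the terminal value of

$$e_2+e_1^2+|y|^2+|W-\bar W|^2.$$

The data are polynomial and $G$ is constant, so (H1) and (H2) hold. The cost is nonnegative. It vanishes exactly when (11), (12) hold and $\sigma_l^2=P_l$ a.e. for all $l$. Hence, $\mu$ itself is the unique optimal measure. □

**Example 4.3.** Hypothesis (H3) cannot be omitted from Theorem 2.1 or Corollary 2.1. Let $W$ be any continuous nondecreasing function with $W(0)=0$ and $W(1)=1$. Let $K\subset R^5$ be the convex cone generated by the compact curve

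$$\{(1,t,t^2,W(t),W(t)^2):0\le t\le1\}.$$

This cone is closed and pointed. Consider, with $x_0=0$,

$$dx_1=dw_1,\qquad dx_2=dw_2-t\,dw_1,\qquad dx_3=dw_3-t^2\,dw_1,$$
$$dx_4=dw_4-x_1\,dw_1,\qquad dx_5=dw_5-x_1^2\,dw_1,\qquad dx_6=(x_2^2+\dots+x_5^2)\,dt,$$

where the subscripts $1,\dots,6$ now denote components. Hypotheses (H1) and (H2) hold. Minimize the value at $t=1$ of

$$x_6+(x_1-1)^2+x_2^2+\dots+x_5^2.$$

The measure $dw=(1,t,t^2,W,W^2)\,dW$ has cost $0$. Thus, every minimizer has $x_2=\dots=x_5\equiv0$ and $w_1(1)=1$.

By strict convexity of the parabola, a vector of $K$ that begins with $(1,t,t^2)$ must end with $(W(t),W(t)^2)$. At an impulse, the last two entries of $dw/dw_1$ would be the first two moments of the uniform distribution on $[w_1(t^-),w_1(t)]$. This distribution has positive variance, so there are no impulses.

It follows that $dw/dw_1=(1,t,t^2,w_1,w_1^2)$, and hence $w_1=W$ on the support of $dw_1$. On each complementary interval, $w_1$ is constant and agrees at both ends with the monotone function $W$. Therefore, $w_1=W$ everywhere. If $W$ is strictly increasing and singular, no minimizer is weakly regular.
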